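# The Price of Pairing: Sharp Thresholds for Learning DiffFit's Scale Factors from Unpaired Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** DiffFit adapts a frozen generative model by training biases and scale factors. Its analysis recovers $D$ ground-truth factors from $O(D^2\log D)$ samples, but it gives the learner the latent noise behind every sample. A downstream dataset does not contain that noise. We determine what recovery costs without it. In DiffFit's scalar model, every Lipschitz generator with bounded constants needs $e^{\Omega(D)}$ samples. If the factors take $q$ values and the generator is random, there is an all-or-nothing transition at $\exp\big((1+o(1))\sqrt{2D\log D\log q}\big)$ samples. Above it every factor is recovered exactly, and below it no estimator beats a constant guess. We find the exact constant for every fixed number $k$ of outputs. For $k=D^a$, with $a<1/2$ and $1/a$ not an integer, the cost is $\Theta(D^{(1-a)\lceil 1/a\rceil})$.

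## 1. Introduction

Large diffusion models are expensive to retrain, so they are often adapted through a small set of parameters. DiffFit [1] trains about 0.12% of a Diffusion Transformer and is competitive with full fine-tuning. Its authors explain this through a model in which the new domain differs from the old one by ground-truth scale factors. They draw two conclusions: training finds these factors, and the tuned model generates the new domain.

Their formal theorem concerns a one-step generator $G(\epsilon)=f(W\epsilon+b)$. The data are noisy values $y_i\approx\langle\gamma,G(\epsilon_i)\rangle$, and the learner regresses $y_i$ on $G(\epsilon_i)$. Each data point is therefore *paired* with the noise that produced it. Someone who downloads a dataset receives only the $y_i$. This leads to our question: *how many samples does it take to learn the scale factors when the pairs are missing?*

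We answer it by showing that $m$ unpaired samples reveal certain power sums of the factors to a computable precision, and essentially nothing else. Table 1 lists the results.

| Outputs | Factors | Generator | Samples |
|---|---|---|---|
| 1, paired [1] | real | one layer | $O(D^2\log D)$ |
| 1 | real | best sub-Gaussian | $e^{\Theta(D)}$ |
| 1 | $q$ values | random | $\exp\big((1+o(1))\sqrt{2D\log D\log q}\big)$ |
| fixed $k$ | $q$ values | random | $m_*^{1+o(1)}$, with $m_*$ in (3) |
| $D^a$, $a<\frac12$, $\frac1a\notin\mathbb N$ | either | random | $\Theta(D^{(1-a)\lceil1/a\rceil})$ |

*Table 1. Cost of recovering $D$ scale factors. All rows after the first are unpaired.*

We make three contributions:

1. We prove lower bounds for generators of any depth, and show that the bound for real factors is attained.
2. For random generators with a fixed number of outputs, we locate an all-or-nothing threshold, including its leading constant.
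3. For these generators, polynomially many samples suffice exactly when there are $D^{\Omega(1)}$ outputs. The optimal exponent is a discontinuous function of $\log k/\log D$.

## 2. Related Works

### 2.1 Parameter-efficient Fine-tuning

Training only biases [2] or normalization parameters [3] works well in practice. Giannou et al. [4] prove that normalization parameters can represent smaller target networks. These works do not ask whether the parameters can be identified from generated data.

### 2.2 Regression without Pairs

In *shuffled* regression the learner sees the covariates that produced the responses, in an unknown order [5]. Power sums can remove the permutation [6]. Our problem is *unlinked* regression, where only the law of the covariates is known. Azadkia and Balabdaoui [7] establish consistency and asymptotic normality in fixed dimension, and Balabdaoui et al. [8] study identifiability. Rigollet and Weed [9] find the minimax rate for unlinked isotonic regression. To our knowledge, no sharp threshold was known for unlinked linear regression in growing dimension.

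### 2.3 Moment Methods

The closest work is by Anderson et al. [10]. They prove exponential lower bounds for underdetermined independent component analysis in low dimension, and use cumulant tensors to learn large mixtures in high dimension. Our mixing directions are known, and we obtain matching bounds for their scales.

We borrow several ideas. Leave-one-out distances for tensor powers appear in [11], and moment matching by Borsuk–Ulam appears in [12]. Covers indexed by power sums come from [13], and the Jacobian of a moment map is used to bound cover sizes in [14]. The all-or-nothing formulation follows work on sparse regression [15].

## 3. Methodology

### 3.1 Preliminaries

**Unpaired fine-tuning.** A frozen generator produces features $X\in\mathbb R^D$. They are scaled by an unknown $\gamma\in[1,2]^D$ and read out by a frozen matrix $V$ with columns $v_1,\dots,v_D\in\mathbb R^k$:

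$$Y=\frac1{\sqrt D}\sum_{j=1}^D\gamma_jX_jv_j+\eta Z,\qquad Z\sim N(0,I_k).\tag{1}$$

Here $\eta>0$ is fixed and $Z$ is independent of $X$. The learner knows $V$, $\eta$ and the law of $X$. It receives $m$ independent samples from the law $P_\gamma$ of $Y$. Taking $k=1$, $v_j=1$ and $X=f(W\epsilon+b)$ gives the model of [1], with Gaussian observation noise and without pairs.

**Random generator.** For the sharp results, $W$ is orthogonal, $f$ is Lipschitz, and all biases equal $b_0$. The $X_j$ are then i.i.d., with cumulants $\kappa_1,\kappa_2,\dots$. The $v_j$ are drawn once, independently from $N(0,I_k)$.

We call the activation *rich* if every $\kappa_s$ is nonzero and $\log(|\kappa_s|/s!)=o(s\log s)$ along a set $\mathcal G\subset\mathbb N$ of density one. ReLU is rich for almost every $b_0$ (Lemma 5). Some such condition is needed, because a linear activation reveals only a mean and a covariance.

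**Finite precision.** Stored factors take finitely many values. We fix an alphabet $\mathcal A\subset[1,2]$ of size $q\ge2$.

### 3.2 Recovery from Power Sums

**Statistics.** For $s\ge1$ and a multi-index $\alpha$, define

$$T_s(\gamma)=\sum_j\gamma_j^sv_j^{\otimes s},\qquad T_\alpha(\gamma)=\sum_j\gamma_j^{|\alpha|}v_j^\alpha .$$

The $T_\alpha$ with $|\alpha|=s$ are the entries of $T_s$. For the random generator, the moment generating function $M_\gamma$ of $Y-\eta Z$ satisfies, near zero,

$$\log M_\gamma(z)=\sum_{s\ge1}\frac{\kappa_s}{s!}D^{-s/2}\langle T_s(\gamma),z^{\otimes s}\rangle .\tag{2}$$

**Decoding.** We estimate the power sums from sample cumulants. For fixed $k$ we search $\mathcal A^D$ for a match. For $k=D^a$ we solve one linear system.

**Generation.** Learning the distribution is much easier. A minimum-distance estimate among the $q^D$ candidates has total variation error $\delta$ after $O(D\log q/\delta^2)$ samples [16].

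### 3.3 Analysis

We state the results informally here. Formal versions and full proofs are in the supplementary material.

**Theorem 1 (informal).** *For a random generator with a fixed number $k$ of outputs, recovery jumps from impossible to exact at*

$$\log m_*=\big(2(k+1)!\,D\log q\big)^{\frac1{k+1}}\Big(\frac{k}{k+1}\log D\Big)^{\frac k{k+1}}.\tag{3}$$

*With $k=D^a$ outputs, recovery takes order $(D/k)^{\lceil1/a\rceil}$ samples. With one output and real factors, every generator needs exponentially many.*

A heuristic count explains (3). Put $\lambda=\frac k{k+1}\log D$ and $m=e^{\lambda r}$. The samples determine each power sum of degree $s\le r$ to precision about $e^{-\lambda(r-s)/2}$. Summing over multi-indices gives $\lambda r^{k+1}/(2(k+1)!)$ nats. This reaches the entropy $D\log q$ at $m=m_*$.

Thus the two conclusions of [1] separate once the pairs are removed. Over a superpolynomial range of sample sizes, a learner can generate the new domain accurately while estimating its scale factors no better than a constant guess.

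## 4. Conclusions and Limitations

Pairing is essential to the parameter-recovery guarantee of [1], and we have computed the cost of removing it. The lower bounds cover every training procedure, including those that add their own noise to the data. They do not say that DiffFit generates poor samples.

Like the analysis in [1], ours concerns one layer of factors in a one-step generator. The sharp thresholds assume independent hidden features, and the decoder for fixed $k$ is an exhaustive search. For $1\ll k\le D^{o(1)}$ we show that the cost is superpolynomial but do not determine it.

---

# Supplementary Material

## 5. More Theoretical Analysis

Let $\bar\gamma$ and $\sigma^2$ be the mean and variance of a uniform element of $\mathcal A$. We say that *nothing can be learned* if, for $\gamma$ uniform on $\mathcal A^D$ and independent of $V$, every estimator satisfies

$$\mathbb E\|\hat\gamma-\gamma\|^2\ge(1-o(1))\sigma^2D .$$

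The constant guess $\bar\gamma\mathbf 1$ has error $\sigma^2D$.

**Theorem 2 (any generator).** *Let $k=1$ and $v_j=1$. Suppose, for a constant $B$, that $\|\mathbb EX\|\le D^B$ and $\mathbb Ee^{\langle u,X-\mathbb EX\rangle}\le e^{B^2\|u\|^2/2}$ for all $u$.*

*(a) Some $\gamma,\gamma'\in[1,2]^D$ have $\|\gamma-\gamma'\|^2\ge D/2$ and $\mathrm{TV}(P_\gamma,P_{\gamma'})\le Ce^{-cD}$. Hence achieving error $\sqrt D/3$ with probability $2/3$ for all $\gamma$ requires $e^{\Omega(D)}$ samples.*

*(b) If $\log m=o(\sqrt D)$, nothing can be learned.*

*(c) For some such $X$ of the form $f(W\epsilon+b)$ and every $\delta\in(0,1)$, $e^{CD}/\delta^2$ samples give $\|\hat\gamma-\gamma\|_\infty\le\delta$ with probability $2/3$, for all $\gamma\in[1,2]^D$.*

The sub-Gaussian hypothesis holds for every $B$-Lipschitz function of Gaussian noise, whatever its architecture.

**Theorem 3 (all or nothing).** *Consider the random generator with a rich activation. Fix $k\ge1$ and $\theta\in(0,1)$.*

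*(a) If $m\ge m_*^{1+\theta}$, some estimator returns $\gamma$ exactly with probability $1-o(1)$ over $V$ and the samples, uniformly in $\gamma\in\mathcal A^D$.*

*(b) If $m\le m_*^{1-\theta}$, nothing can be learned.*

For $k=1$ the proof is unchanged if $v_j$ is replaced by $|v_j|$. With ReLU, these weights can be absorbed into the rows of $W$ and $b$, which gives the scalar model of [1].

**Theorem 4 (many outputs).** *Consider the random generator with $k=\lfloor D^a\rfloor$, where $0<a<1/2$ and $1/a\notin\mathbb N$. Let $r=\lceil1/a\rceil$ and assume $\kappa_r\ne0$.*

*(a) If $m/(D/k)^r\to\infty$, a polynomial-time estimator has $\mathbb E\|\hat\gamma-\gamma\|^2=o(D)$, uniformly in $\gamma\in[1,2]^D$.*

*(b) If $m/(D/k)^r\to0$, nothing can be learned.*

Discarding outputs cannot help the learner. For a rich activation, Theorem 4 therefore gives polynomial cost whenever $k\ge D^{\Omega(1)}$ and superpolynomial cost whenever $k=D^{o(1)}$.

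### 5.1 Notation

Norms are Euclidean or Frobenius unless marked, and $\langle\cdot,\cdot\rangle$ is bilinear. Constants $c,C>0$ depend only on fixed parameters, and $D$ is sufficiently large. By Cauchy's estimate, $|\kappa_s|\le s!\,C^s$.

Put $\nu=\max_j\|v_j\|$. By Gaussian concentration, the event

$$\mathcal E=\{\|V\|_{\rm op}\le C\sqrt D,\ \ \nu^2\le C(k+\log D)\}$$

has probability $1-o(1)$. Note that $\|T_s\|\le D(2\nu)^s$. Estimators may be clipped to $[1,2]^D$, so an event of probability $o(1)$ contributes $o(D)$ to the squared error.

### 5.2 General Auxiliary Results

**(F1) Borsuk–Ulam** [17]. Every odd continuous map from an $(N-1)$-connected free $\mathbb Z_2$-space to $\mathbb R^N$ has a zero. For $N<D$, the $N$-skeleton of a centered $D$-cube is such a space.

**(F2) Remez inequality** [18]. If $P$ has degree at most $r$, $Q\subset\mathbb R^k$ is a convex body, and $E\subset Q$ is measurable, then $\sup_Q|P|\le(4k|Q|/|E|)^r\sup_E|P|$. We also use the classical bound $C_k^r\sup_{[-1,1]^k}|P|$ on the coefficients of $P$.

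**(F3) Bézout.** A system of $N$ polynomial equations of degree at most $r$ in $N$ unknowns has at most $r^N$ solutions with nonzero Jacobian.

**(F4) Carbery–Wright** [19]. If $P\ne0$ has degree $d$ and $v$ is Gaussian, then $\Pr(|P(v)|\le t\,\mathbb E|P(v)|)\le Cd\,t^{1/d}$.

**(F5) Cartan's estimate** [20, Ch. I, Thm. 11]. Let $h$ be analytic on $|z-z_0|\le2eR$, with $h(z_0)=1$ and $|h|\le e^M$. For $u>0$, the real points with $|z-z_0|\le R$ and $|h(z)|<e^{-uM}$ have measure at most $CRe^{-cu}$.

**(F6) Cauchy's formula.** For a random analytic $h$ on a polydisc in $\mathbb C^k$, the expected supremum of $|h|$ on the polydisc of half the radius is at most $2^k\sup_z\mathbb E|h(z)|$.

### 5.3 Useful Lemmas

**Lemma 1.** *Suppose the joint law of $\gamma$ and the samples is within $o(1)$ in total variation of one in which $\gamma$ is uniform and the mutual information is $o(D)$. Then nothing can be learned.*

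*Proof.* In the second experiment the $\gamma_j$ are independent, so their mutual informations $I_j$ with the samples sum to $o(D)$. By Pinsker's inequality, the posterior mean of $\gamma_j$ has variance at most $CI_j$. The minimum squared error is thus $\sigma^2D-o(D)$. Changing experiments alters it by $o(D)$. ∎

**Lemma 2.** *In the setting of Theorem 2, let $S=\langle\gamma,X\rangle/\sqrt D$ and $r\ge2$. Put $a_1=\mathbb ES$, and $a_s=r^{s/2}\,\mathbb E(S-\mathbb ES)^s/s!$ for $2\le s\le r$. Then $|a_s|\le e^{Cr}$ for $s\ge2$. If $|a_s(\gamma)-a_s(\gamma')|\le e^{-r}$ for all $s\le r$, then $\mathrm{TV}(P_\gamma,P_{\gamma'})\le Ce^{-cr}$.*

*Proof.* We have $\mathbb E|S-\mathbb ES|^s\le(C\sqrt s)^s$, so $|a_s|\le(Cr/s)^{s/2}\le e^{Cr}$.

Aligning the means costs at most $e^{-r}/\eta$ in total variation, so take both to be zero. For $|t|\le c\sqrt r$, Taylor's theorem shows that the characteristic functions of $S$ and $S'$ differ by at most

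$$re^{-r}+2(C|t|/\sqrt r)^{r+1}\le(r+2)e^{-r}.$$

For larger $|t|$, the noise factor $e^{-\eta^2t^2/2}$ has integral at most $Ce^{-cr}$. By Fourier inversion, the two densities differ uniformly by at most $Ce^{-cr}$. Both have mass at most $Ce^{-cr}$ outside $[-\sqrt r,\sqrt r]$. ∎

The next lemma is a sharper comparison for the random generator. Its divergence bound has no dimension-dependent factor.

**Lemma 3.** *Work on $\mathcal E$, with $k\le\sqrt D$. For $\gamma,\gamma'\in[1,2]^D$ put*

$$\Delta(x)=\sum_{s\ge1}\frac{|\kappa_s|}{s!}D^{-s/2}\|T_s(\gamma')-T_s(\gamma)\|\,x^s,\qquad x_s=\max(1,2e/\eta)\sqrt s .$$

*Suppose $R\le D/2$ is a positive integer and $\Delta(x_s)\le s$ for all $s\le R$. Then some law $\tilde P$ satisfies*

$$\mathrm{TV}(\tilde P,P_{\gamma'})\le D^{Ck}2^{-R},\qquad \mathrm{KL}(\tilde P\,\|\,P_\gamma)\le\chi:=\sum_{s=1}^R4^{-s}\Delta(x_s)^2 .$$

*Proof.* Expand $M_{\gamma'}/M_\gamma=\sum_{s\ge0}u_s$, where $u_s(z)=\langle U_s,z^{\otimes s}\rangle$ and $U_s$ is symmetric. The Frobenius norm is submultiplicative under symmetrized tensor products. Exponentiating (2) therefore gives

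$$\sum_{s\ge1}\|U_s\|x^s\le e^{\Delta(x)}-1\le\Delta(x)e^{\Delta(x)}.\tag{4}$$

By analytic continuation, $M_{\gamma'}=M_\gamma\sum_su_s$ throughout $\|z\|\le x_R$.

Let $p,p'$ be the densities of $P_\gamma,P_{\gamma'}$. Define the signed density $g=\sum_{s<R}u_s(-\nabla)p$, which integrates to one. Placing the derivatives on the Gaussian noise shows that, under $P_\gamma$,

$$\frac gp(Y)=\mathbb E\Big[\sum_{s<R}\eta^{-s}\langle U_s,\mathrm{He}_s(Z)\rangle\ \Big|\ Y\Big],$$

where $\mathrm{He}_s$ is the Hermite tensor. Apply Jensen's inequality, Hermite orthogonality, and (4) at $x=x_s$:

$$\int\frac{(g-p)^2}p\le\sum_{1\le s<R}\frac{s!\,\|U_s\|^2}{\eta^{2s}}\le\chi\le1.\tag{5}$$

The Fourier transform of $p'-g$ is

$$e^{-\eta^2\|t\|^2/2}\Big[M_{\gamma'}(it)-M_\gamma(it)\sum_{s<R}u_s(it)\Big].$$

The bracket has modulus at most $2e^R(\|t\|/x_R)^R$. For $\|t\|\le x_R$, this follows by applying (4) to the tail of the series. For $\|t\|>x_R$, apply (4) to the partial sum. Both cases use that characteristic functions are bounded by one.

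Since $\|t\|^Re^{-\eta^2\|t\|^2/4}\le(R/\eta^2)^{R/2}$, inversion gives $\|p'-g\|_\infty\le C^k2^{-R}$. Outside the ball of radius $D$, both $p$ and $p'$ have mass at most $e^{-D}$. By (5) and Cauchy–Schwarz, $|g|$ has mass at most $2e^{-D/2}$ there. Hence $\|p'-g\|_1\le D^{Ck}2^{-R}$.

Let $\tilde P$ have density $g_+/\int g_+$. Since $\int g_-\le\|p'-g\|_1$, the total variation bound follows. Since $\int g_+\ge1$, we have $\mathrm{KL}(\tilde P\|P_\gamma)\le\chi^2(\tilde P\|P_\gamma)\le\int g^2/p-1\le\chi$. ∎

We next show that distinct vectors rarely have close power sums.

**Lemma 4.** *Fix $k$. Let $\gamma,\gamma'\in\mathcal A^D$ differ in $\ell$ places. Let $\mathcal J$ consist of $N\le\ell$ multi-indices with $1\le|\alpha|\le r\le D$. For $0<\rho\le1/2$ and tolerances $\tau_\alpha>0$,*

$$\Pr_V\big(|T_\alpha(\gamma)-T_\alpha(\gamma')|\le\tau_\alpha\ \ \forall\alpha\in\mathcal J\big)\le2^\ell\rho^{\ell-N+1}+(D^3\rho^{-Cr})^N\prod_{\alpha\in\mathcal J}\tau_\alpha .$$

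*Proof.* Let $F\in\mathbb R^N$ be the vector of differences. Its derivative with respect to $\log\|v_j\|$ is

$$w_j=\big(|\alpha|\,(\gamma_j^{|\alpha|}-\gamma_j'^{|\alpha|})\,v_j^\alpha\big)_{\alpha\in\mathcal J}.$$

Suppose $\gamma_j\ne\gamma_j'$ and $n$ is a unit vector. Then $\langle n,w_j\rangle$ is a polynomial in $v_j$ with a coefficient of size at least $c/\sqrt N$. Choose a centered cube of side $C/\rho$ that contains $v_j$ with probability at least $1-\rho/2$. The density of $v_j$ is at most one, so (F2) on this cube gives

$$\Pr(|\langle n,w_j\rangle|<h)\le\rho,\qquad h:=\rho^{C_1r}/\sqrt N,$$

for a large constant $C_1$.

Scan the $\ell$ differing indices. Accept $j$ if $w_j$ is at distance at least $h$ from the span of the columns accepted so far, and stop after $N$ acceptances. Until then, that span has a unit normal, so each rejection has conditional probability at most $\rho$. Ending with fewer than $N$ columns thus has probability at most $2^\ell\rho^{\ell-N+1}$. Otherwise some set $J$ of $N$ indices has $|\det(w_j)_{j\in J}|\ge h^N$.

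Fix $J$ and condition on everything except the radii $\|v_j\|$, $j\in J$. Their logarithms remain independent, with bounded densities. The map $F$ is polynomial of degree at most $r$ in these radii. By (F3) and the area formula, the probability that $F$ lies in the given box and the determinant is at least $h^N$ is at most $(Cr/h)^N\prod\tau_\alpha$. Sum over the at most $D^N$ choices of $J$. ∎

**Lemma 5.** *ReLU is rich for almost every bias.*

*Proof.* Let $\varphi$ be the standard normal density. With bias $b$, one feature has moment generating function

$$L_b(t)=1+\varphi(b)\int_0^\infty(e^{tx}-1)e^{bx-x^2/2}\,dx .$$

This is entire in $(b,t)$. So $\kappa_s(b)$ is entire, and $|\kappa_s(b)|\le s!\,C^s$ on compact sets.

Take $b=iy$ with $y\to\infty$. Two integrations by parts give $\mu:=L_b'(0)=-(1+o(1))\varphi(b)/y^2$. Also $L_b(t)=1+\mu t+O(|\varphi(b)||t|^2)$ for $|t|\le1$. Since $\varphi(iy)=e^{y^2/2}/\sqrt{2\pi}$, we get $L_b(t/\mu)\to1+t$ locally uniformly.

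Every Taylor coefficient of $\log(1+t)$ of positive degree is nonzero. Hence no $\kappa_s$ vanishes identically, and all are nonzero outside a countable set of biases.

Now fix a large $y$. By Hurwitz's theorem, $L_{iy}(t/\mu)$ has exactly one zero $t_0$ in $|t|\le2$, which is simple and close to $-1$. Its logarithm has coefficients $-t_0^{-s}/s+O(2^{-s})$. Thus $|\kappa_s(iy)|\ge s!\,c^s$ for large $s$.

Apply (F5) to $\kappa_s(b)/\kappa_s(iy)$. In any bounded real interval, the set where $|\kappa_s(b)|<s!\,e^{-s\sqrt{\log s}}$ has measure at most $Ce^{-c\sqrt{\log s}}$. The fraction of such orders $s$ in $[2^n,2^{n+1})$ therefore has integral over $b$ at most $Ce^{-c\sqrt n}$. This is summable, so the fraction tends to zero for almost every $b$. ∎

### 5.4 Proof of Theorem 2

**(a)** Let $r=\lfloor D/2\rfloor$. On the $r$-skeleton of $[-\frac12,\frac12]^D$, consider the odd map

$$u\mapsto\big(a_s(\tfrac32\mathbf 1+u)-a_s(\tfrac32\mathbf 1-u)\big)_{s\le r}.$$

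By (F1) it has a zero $u$. At least $D-r$ coordinates of $u$ equal $\pm\frac12$, so the vectors $\frac32\mathbf 1\pm u$ are at squared distance at least $D/2$. Lemma 2 bounds their total variation. An estimator with error $\sqrt D/3$ distinguishes them, which requires $m\cdot Ce^{-cD}\ge1/3$.

**(b)** Choose $r=o(\sqrt D)$ with $r/\log(mD)\to\infty$. Partition $\mathcal A^D$ into cells by rounding $a_1,\dots,a_r$ to precision $e^{-r}$. There are $e^{O(r^2)}=e^{o(D)}$ cells. By Lemma 2, drawing the samples from a fixed representative of the cell changes their law by $o(1)$. The mutual information is then $o(D)$, and Lemma 1 applies.

**(c)** Take $W=I$ and $f(x)=\mathbf 1\{x>0\}$. Choose the biases so that $\Pr(X_j=1)=1/(1+e^{\beta_j})$, where $\beta_j=j/D$. Then

$$H_\gamma(z):=\mathbb Ee^{z\sqrt DY}=e^{\eta^2Dz^2/2}\prod_j\frac{e^{\beta_j}+e^{\gamma_jz}}{1+e^{\beta_j}}.$$

Suppose $|\gamma_l-\gamma_l'|\ge\delta$. Put $z=(\beta_l+i\pi)/\gamma_l$, so that $|z|\le4$ and $H_\gamma(z)=0$.

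Let $u_j=\gamma_j'/\gamma_l\in[\frac12,2]$. The point $w=u_j(\beta_l+i\pi)-\beta_j$ lies in the rectangle $[-1,2]+i[\pi/2,2\pi]$. The only zero of $1+e^w$ there is the simple zero $i\pi$. So the $j$th factor of $H_{\gamma'}(z)$ has modulus at least $c(|u_j-1|+|\beta_j-\beta_l|)$. Multiplying,

$$|H_{\gamma'}(z)|\ge\delta e^{-CD}\,\frac{(l-1)!\,(D-l)!}{D^{D-1}}\ge\delta e^{-C'D}.$$

By (F6), the empirical version of $H_\gamma$ has expected uniform error at most $e^{CD}/\sqrt m$ on $|z|\le4$. With $m=e^{C''D}/\delta^2$, that error is below $\delta e^{-C'D}/3$ with probability $2/3$. Return any vector whose transform fits within this tolerance. ∎

### 5.5 Proof of Theorem 3

**Setup.** Let $\lambda=\frac k{k+1}\log D$, and define $r_*$ by

$$\frac{\lambda r_*^{k+1}}{2(k+1)!}=D\log q,$$

so that $\log m_*=\lambda r_*$. For a constant $t>0$ put $r=\lceil tr_*\rceil$ and $\tau_s=e^{-\lambda(r-s)/2}$. Then $r^{k+1}\asymp D/\log D$ and $\log(D/r)=\lambda+O(\log\log D)$.

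Let $\mathcal J$ contain all multi-indices with $1\le|\alpha|\le r$. There are $\binom{s+k-1}{k-1}$ of degree $s$, so

$$\sum_{\alpha\in\mathcal J}\log\frac1{\tau_{|\alpha|}}=(1+o(1))\frac{\lambda r^{k+1}}{2(k+1)!}=(t^{k+1}+o(1))D\log q .$$

Restricting to degrees in $\mathcal G$ removes $o(r)$ degrees and changes this sum by $o(D)$.

Say that $\gamma$ and $\gamma'$ *collide* if $|T_\alpha(\gamma)-T_\alpha(\gamma')|\le\tau_{|\alpha|}$ for all $\alpha\in\mathcal J$. Fix $\beta>0$ and apply Lemma 4 with $\rho=1/\log D$ and $N=|\mathcal J|=O(r^k)$. With or without the restriction to $\mathcal G$, vectors at Hamming distance at least $\beta D$ satisfy

$$\Pr_V(\gamma,\gamma'\text{ collide})\le q^{-t^{k+1}D}e^{o(D)}.\tag{6}$$

**(a) Estimating the power sums.** Take $t=1+\theta/2$, restrict $\mathcal J$ to degrees in $\mathcal G$, and work on $\mathcal E$. Let $M$ be the moment generating function of $Y$, and $\hat M$ its empirical version.

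For $\|z\|=O(\sqrt r)$, each number $\gamma_j\langle v_j,z\rangle/\sqrt D$ is $o(1)$, and their squared moduli sum to $O(r)$. Hence $\log M(z)=\langle z,\mathbb EY\rangle+O(r)$, and

$$\mathbb E\Big|\frac{\hat M(z)}{M(z)}-1\Big|^2\le\frac{M(2\operatorname{Re}z)}{m|M(z)|^2}\le\frac{e^{Cr}}m .$$

By (F6) and Markov's inequality, with probability $1-o(1)$ we have $|\log(\hat M/M)|\le e^{Cr}/\sqrt m$ on the polydisc of radius $\sqrt r$.

Subtract the known noise term from $\log\hat M$ and read off estimates $\hat T_\alpha$ using (2). For $\alpha\in\mathcal J$ of degree $s$, Cauchy's estimate and richness give

$$|\hat T_\alpha-T_\alpha(\gamma)|\le\frac{s!}{|\kappa_s|}\Big(\frac Dr\Big)^{s/2}\frac{e^{Cr}}{\sqrt m}\le\frac{e^{\lambda s/2+o(\lambda r)}}{\sqrt m}\le\frac{\tau_s}2 .$$

Return any vector of $\mathcal A^D$ that fits all estimates within these tolerances. It can be wrong only if some $\gamma'\ne\gamma$ collides with $\gamma$.

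**Excluding collisions.** By (6), all $\gamma'$ at distance at least $\beta D$ together contribute probability $o(1)$.

For distance $1\le\ell<\beta D$, use only degrees at most $\zeta r$, for a small constant $\zeta>0$. Let $N'\asymp r^k$ be the number of such indices in $\mathcal J$. Apply Lemma 4 to $N=\min(\lceil\ell/2\rceil,N')$ of them, with $\rho=D^{-6}$. For small $\zeta$, each tolerance is at most $e^{-\lambda r/4}$ and $D^3\rho^{-C\zeta r}\le e^{\lambda r/8}$. The collision probability is therefore at most

$$2^\ell D^{-3\ell}+e^{-\ell\lambda r/16}+e^{-c_\zeta D}.$$

There are at most $(qD)^\ell$ vectors at distance $\ell$, so the first two terms sum to $o(1)$. Choose $\beta$ so that the Hamming ball of radius $\beta D$ has at most $e^{c_\zeta D/2}$ elements. Then the third term also sums to $o(1)$. This proves (a).

**(b) The samples reveal only a cell.** Take $t=1-\theta/2$ and use all degrees. Partition $\mathcal A^D$ into cells by the values $\lfloor T_\alpha(\gamma)/\tau_{|\alpha|}\rfloor$, $\alpha\in\mathcal J$. On $\mathcal E$ we have $|T_\alpha|\le D(\log D)^{Cr}$, so there are at most $q^{t^{k+1}D}e^{o(D)}$ cells.

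Apply Lemma 3 to two vectors in one cell, with $R=\lceil r\log^2D\rceil$. For $x\le x_R$,

$$\Delta(x)\le\sum_{s\le r}\Big(\frac{Cx}{\sqrt D}\Big)^s\tau_s+2D\sum_{s>r}\Big(\frac{C\nu x}{\sqrt D}\Big)^s\le e^{-(1-o(1))\lambda r/2},$$

because both bases are at most $(\log D)^Ce^{-\lambda/2}$. Thus $m\chi\to0$ and $mD^{Ck}2^{-R}\to0$. By Pinsker's inequality, the laws of the $m$ samples are uniformly $o(1)$ apart within each cell. It suffices to treat a learner who sees only $V$ and the cell.

**The cell does not help.** Let $\gamma'$ be uniform in the cell of $\gamma$, and put $O=\langle\gamma-\bar\gamma\mathbf 1,\gamma'-\bar\gamma\mathbf 1\rangle$. The minimum squared error is $\sigma^2D-\mathbb EO$. Since $|O|\le D$, it is enough to show that $\Pr(O\ge\delta D)\to0$ for every fixed $\delta>0$.

Put $\Lambda=(1-t^{k+1})\log q>0$. The bound on the number of cells shows that, with probability $1-o(1)$, the cell of $\gamma$ has at least $e^{\Lambda D-o(D)}$ members. For small $\beta$, at most $e^{\Lambda D/2}$ vectors lie within Hamming distance $\beta D$ of $\gamma$.

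By Hoeffding's inequality, at most $q^De^{-2\delta^2D}$ vectors have overlap at least $\delta D$ with $\gamma$. Members of one cell collide. So by (6) and Markov's inequality, with probability $1-o(1)$, at most $e^{\Lambda D-\delta^2D}$ of these vectors lie in the cell at distance at least $\beta D$.

Both counts are a vanishing fraction of the cell. This proves (b). ∎

### 5.6 Proof of Theorem 4

Here $r\ge3$ is constant, and $k^{r-1}\ll D\ll k^r$ with polynomial gaps. Let $\omega\le\log D$ tend to infinity sufficiently slowly.

**(a) The linear system.** Let $d_j$ be the distance from $v_j^{\otimes r}$ to the span of the other $v_i^{\otimes r}$. Within the symmetric tensors, the orthogonal complement of that span has dimension at least $ck^r$. Every unit symmetric tensor $A$ has $\mathbb E\langle A,v_j^{\otimes r}\rangle^2\ge r!$, from its top Hermite component. Conditionally on the other columns, therefore, $\mathbb Ed_j^2\ge ck^r$.

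By (F4), $\Pr(d_j^2<k^r/\omega)=o(1)$, so we may ignore the indices where this happens. For every other $j$, linear algebra gives a symmetric tensor $B_j$ with

$$\langle B_j,v_i^{\otimes r}\rangle=\mathbf 1\{i=j\},\qquad\|B_j\|^2\le\omega/k^r .$$

In particular, $\langle B_j,T_r(\gamma)\rangle=\gamma_j^r$.

**The sampling error.** Work on $\mathcal E$, with $M$ and $\hat M$ as before. Define symmetric tensors $A_s(y)$ by

$$e^{\langle z,y\rangle}/M(z)=\sum_{s\ge0}\langle A_s(y),z^{\otimes s}\rangle .$$

Then $\mathbb EA_s(Y)=0$ for $s\ge1$. For symmetric $B$ we also have $\partial_i\langle A_s,B\rangle=\langle A_{s-1},B(e_i,\cdot)\rangle$.

The vector $Y$ is a $C$-Lipschitz function of a standard Gaussian, so it satisfies the Poincaré inequality $\operatorname{Var}h(Y)\le C\,\mathbb E\|\nabla h(Y)\|^2$. Iterating gives $\mathbb E\langle A_s(Y),B\rangle^2\le C^s\|B\|^2$. For $s\le r$, the sample averages $\hat A_s$ thus satisfy

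$$\mathbb E\langle\hat A_s,B\rangle^2\le C\|B\|^2/m,\qquad\mathbb E\|\hat A_s\|^2\le Ck^s/m .$$

With probability $1-o(1)$, $\|\hat A_s\|^2\le\omega k^s/m$ for all $1\le s<r$.

The degree-$r$ coefficient of $\log(\hat M/M)$ is $\hat A_r$ plus a bounded combination of symmetrized products. Each product has at least two factors and total degree $r$. On the event above, its squared norm is at most $k^r(\omega/m)^2\le\omega^2/m$, because $m\ge(D/k)^r\ge k^r$.

Pair the degree-$r$ coefficient of $\log\hat M$ with $r!\,D^{r/2}B_j/\kappa_r$. By (2), this estimates $\gamma_j^r$. On the same event, its mean squared error is at most $C\omega^3(D/k)^r/m=o(1)$. Clip to $[1,2^r]$ and take the $r$th root. Every step takes polynomial time.

**(b)** Work on $\mathcal E$, with $\gamma$ uniform on $\mathcal A^D$. Independence gives $\mathbb E_\gamma\|T_s-\mathbb E_\gamma T_s\|^2\le D(4\nu^2)^s$. Call $\gamma$ *typical* if

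$$\sum_{s\ge1}(8\nu^2)^{-s}\|T_s(\gamma)-\mathbb E_\gamma T_s\|^2\le\omega D .$$

By Markov's inequality, this has probability at least $1-1/\omega$.

Partition the typical vectors by rounding every entry of $T_1,\dots,T_{r-1}$ to precision $D^{-r}$. The logarithm of the number of cells is $O(k^{r-1}\log D)=o(D)$.

Take $R=\lceil k\log^2D\rceil$, so that $x_R\sqrt{k/D}\to0$. For two vectors in one cell and $1\le x\le x_R$,

$$\Delta(x)\le D^{-r}+2\sqrt{\omega D}\sum_{s\ge r}\big(Cx\sqrt{k/D}\big)^s\le C\sqrt{\omega D}\,(k/D)^{r/2}x^r .$$

For $s\le R$ it follows that $(\Delta(x_s)/s)^2\le(k^2/D)^{r-1}(\log D)^C\to0$. So Lemma 3 applies, with $\chi\le C\omega D(k/D)^r$.

For typical $\gamma$, replace $P_\gamma$ by the law that Lemma 3 provides relative to a fixed representative of its cell. Put all atypical vectors in one further cell with a common law. The joint law changes by at most $1/\omega+mD^{Ck}2^{-R}=o(1)$. In the new experiment,

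$$I(\gamma;\text{samples})\le\log(\#\text{cells})+Cm\,\omega D(k/D)^r=o(D).$$

Lemma 1 completes the proof. ∎
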